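# On the Behavior of Homogeneous Models for Monotone Conic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund computed two geometric measures of the homogeneous self-dual (HSD) model of a conic linear program, in the norms generated by the starting point. If $\alpha$ is the initial gap, the largest $\varepsilon$-optimal solution has size $R_\varepsilon=\alpha+\varepsilon$. For $\varepsilon\le\alpha$, the greatest distance from such a solution to the boundary of the cone is $r_\varepsilon=\varepsilon/\alpha$.

We extend this theorem to complementarity problems given by any maximal monotone operator and any regular cone in $\mathbb R^n$. We treat a family of models, generally nonconvex, that contains the HSD and Andersen–Ye models. In the norms generated by any interior point $u$, with gap $q(u)$, we prove $\varepsilon+q(u)r_\varepsilon^2\le R_\varepsilon r_\varepsilon\le2\varepsilon$. This sharpens the known bound even for linear programs. In the norms of the starting point we obtain $R_\varepsilon\le\alpha+\varepsilon$ and $r_\varepsilon\ge\min\{1,\varepsilon/\alpha\}$ for all $\varepsilon\ge0$. Both are equalities for conic linear programs and, in one model of the family, for every instance. The inequalities are best possible.

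For that model, which includes the HSD model, we also bound stopping times from both sides, assuming centered iterates and small tolerances. We do this for an optimality test and, on strongly infeasible instances, for an infeasibility test.

**AMS Subject Classification:** 90C25, 90C33, 90C51, 47H05
**Keywords:** Conic Optimization, Monotone Complementarity, Homogeneous Embedding, Level Sets, Stopping Rules

## 1 Preliminaries

Given a cone $C\subset\mathbb R^n$ with dual cone $C^*$, and a set-valued map $F$ on $\mathbb R^n$, we study the problem

$$CP:\quad\text{find }(x,z)\in\operatorname{gph}F\ \text{ with }\ x\in C,\ z\in C^*,\ x^Tz=0. \tag{1}$$

**Assumption A:** The cone $C$ is regular (closed, convex, pointed, with interior), and $F$ is maximal monotone.

No feasibility or smoothness is assumed. The conic linear programs $P:\min\{c^Tx:Ax=b,\ x\in C\}$ and $D:\max\{b^Ty:A^Ty+z=c,\ z\in C^*\}$, with $b\in\operatorname{Im}A$, correspond to

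$$\operatorname{gph}F=\{x:Ax=b\}\times(c-\operatorname{Im}A^T). \tag{2}$$

Homogeneous models use the variables $v=(x,\tau;z,\kappa)\in V:=\mathbb R^{n+1}\times\mathbb R^{n+1}$ and the cone $K:=C\times\mathbb R_+\times C^*\times\mathbb R_+$. Define the gap and its bilinear form by

$$q(v):=x^Tz+\tau\kappa,\qquad\langle v,v'\rangle:=x^Tz'+z^Tx'+\tau\kappa'+\kappa\tau'. \tag{3}$$

Then $q(v+v')=q(v)+\langle v,v'\rangle+q(v')$. For $v,v'\in K$ we have $\langle v,v'\rangle\ge0$, with strict inequality if one point is interior and the other is nonzero.

Fix a starting point $v^0=(x^0,\tau^0;z^0,\kappa^0)\in\operatorname{int}K$, and put $\alpha:=q(v^0)$. With

$$L:=\{(x,\tau;\ c\tau-A^Ty,\ b^Ty-c^Tx):Ax=b\tau,\ y\text{ arbitrary}\},$$

the HSD model of Ye, Todd and Mizuno [17] is

$$\min\ \alpha t\quad\text{s.t.}\quad v-tv^0\in L,\quad\langle v^0,v\rangle=\alpha(1+t),\quad v\in K. \tag{4}$$

In the notation of Freund [5], $t=\theta/\theta^0$ and $\alpha=\bar\alpha\theta^0$. His first three equation blocks express $v-tv^0\in L$. Given these, his fourth equation is equivalent to his identity (11), which is the normalization in (4).

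Every $u\in\operatorname{int}K$ generates two norms that are dual with respect to (3):

$$\|v\|^u:=\min\{\langle u,v^1+v^2\rangle:v=v^1-v^2,\ v^1,v^2\in K\},\qquad\|v\|^u_*:=\min\{s:su\pm v\in K\}.$$

For $v\in K$ we have $\|v\|^u=\langle u,v\rangle$, and the $\|\cdot\|^u_*$-distance from $v$ to $\partial K$ is $\max\{r:v-ru\in K\}$ [5, Propositions 2.1 and 2.2]. Let $S_\varepsilon$ be the set of feasible $v$ with objective value at most $\varepsilon$. Its size and its depth in the cone are therefore

$$R_\varepsilon(u):=\max_{v\in S_\varepsilon}\langle u,v\rangle,\qquad r_\varepsilon(u):=\max\{r:v-ru\in K\text{ for some }v\in S_\varepsilon\}. \tag{5}$$

We use (5) for every nonzero $u\in K$. The main theorem of [5] states that, for the model (4),

$$R_\varepsilon(v^0)=\alpha+\varepsilon\quad(\varepsilon\ge0),\qquad r_\varepsilon(v^0)=\varepsilon/\alpha\quad(0\le\varepsilon\le\alpha). \tag{6}$$

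For other $u\in\operatorname{int}K$, the level-set duality of [4] gives

$$\varepsilon\le R_\varepsilon(u)\,r_\varepsilon(u)\le2\varepsilon. \tag{7}$$

Xiong and Freund [16] have since used Euclidean versions of these measures to bound the iterations of a first-order method. All of these results concern conic linear programs, whose level sets are convex.

Homogeneous models are also available for nonlinear problems. Andersen and Ye [1] gave one for monotone maps on the orthant, and Yoshise [18] extended it to symmetric cones. It underlies the quadratic cone solvers of [6, 11]. Banjac [2] recently embedded sums of two closed convex functions. The papers [1, 18] prove that interior trajectories exist and are bounded, but we know of no counterpart of the depth formula in (6), or of (7), for nonlinear models. The proof of (6) moves along the segment from $v^0$ to an optimal solution, and in a nonlinear model this segment need not be feasible.

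Our main result, Theorem 3.1, holds under Assumption A for a family of models that includes (4) and the Andersen–Ye model. It gives

$$\varepsilon+q(u)\,r_\varepsilon(u)^2\le R_\varepsilon(u)\,r_\varepsilon(u)\le2\varepsilon. \tag{8}$$

The additional term on the left is what is needed to recover the depth in (6). It shows that conic linear programs are the worst case, in both measures, among all monotone problems. In one model of the family, (6) holds for every monotone problem, and extends to all $\varepsilon\geq 0$ as $r_\varepsilon(v^0)=\min\{1,\varepsilon/\alpha\}$.

We then turn to stopping rules. Freund derives an approximate iteration count for solvable problems and asks which measures and norms govern infeasible ones [5, Sections 4 and 5]. Stopping criteria and upper bounds on iteration counts, including for infeasible problems, are given in [8, 10, 12, 14]. We obtain bounds from both sides for centered iterates and small tolerances.

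Section 2 constructs the models, and Section 3 proves the main theorem. Section 4 treats stopping rules, and Section 5 lists open questions. The appendices cover sharpness and free variables.

## 2 A Family of Homogeneous Models

A subset of $V$ is a monotone graph exactly when $q(v-v')\ge0$ for all its points $v,v'$. Translations and linear bijections preserving $q$ therefore preserve maximal monotonicity. We use the following facts from [13, Chapter 12], in which $T$ and $T'$ are maximal monotone.

- **(M1)** Every monotone set has a maximal monotone extension. Maximal monotone sets are closed. Subdifferentials of closed proper convex functions are maximal monotone.
- **(M2)** $T+\mu I$ is onto for every $\mu>0$.
- **(M3)** $\operatorname{dom}T$ lies between a convex set and its closure. In particular, its relative interior is dense in it.
- **(M4)** $T+T'$ is maximal monotone if $\operatorname{ri}\operatorname{dom}T$ meets $\operatorname{ri}\operatorname{dom}T'$.

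Put $h(x,z):=(x,1;z,-x^Tz)$ and $e_\kappa:=(0,0;0,1)$. Then

$$\langle h(x,z),h(x',z')\rangle=-(x-x')^T(z-z'). \tag{9}$$

A *homogeneous instance* is a maximal monotone set $G\subset V$ that is closed under nonnegative scaling and on which $q$ vanishes. Its points satisfy $\langle\ell,\ell'\rangle=-q(\ell-\ell')\le0$. We say that $G$ *represents* $F$ if its slice at $\tau=1$ is $h(\operatorname{gph}F)$.

The subspace $L$ is a homogeneous instance. Indeed, $q$ vanishes on $L$, and $\dim L=\dim\ker[A,-b]+\operatorname{rank}[A,-b]=n+1$. Thus $L$ is its own orthogonal complement for (3). If $q(p-\ell)\ge0$ for all $\ell\in L$, then $p$ is orthogonal to $L$, so $p\in L$. Clearly $L$ represents (2).

The next construction uses the homogenization of [1] and the idea behind the Fitzpatrick function [3]. For single-valued affine $F$ it gives the operator of O'Donoghue [11, Lemma 4.4].

**Proposition 2.1** *Every maximal monotone $F$ is represented by the homogeneous instance $G_F:=\{v\in W:q(v)=0\}$, where*

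$$W:=\{v:\tau\ge0,\ \langle v,h(x',z')\rangle\le0\text{ for all }(x',z')\in\operatorname{gph}F\}.$$

**Proof:** The set $W$ is a convex cone, and it contains $h(\operatorname{gph}F)$ by (9). A point with $\tau=1$ can be written $v=h(x,z)+q(v)e_\kappa$. It belongs to $W$ exactly when

$$q(v)\le(x-x')^T(z-z')\quad\text{for all }(x',z')\in\operatorname{gph}F.$$

If also $q(v)\ge0$, maximality gives $(x,z)\in\operatorname{gph}F$, and hence $q(v)=0$. This identifies the slice of $G_F$ and shows that $q\le0$ on $W\cap\{\tau>0\}$. Adding a small positive multiple of a point of $h(\operatorname{gph}F)$ and passing to the limit gives $q\le0$ on all of $W$.

For $\ell,\ell'\in G_F$ it follows that $q(\ell-\ell')=-q(\ell+\ell')\ge0$, so $G_F$ is monotone. Suppose that $q(p-\ell)\ge0$ for all $\ell\in G_F$. Scaling $\ell$ gives $q(p)\ge0$ and $\langle p,\ell\rangle\le0$. Since $G_F$ contains $-e_\kappa$ and $h(\operatorname{gph}F)$, we get $p\in W$. Thus $q(p)=0$ and $p\in G_F$. ∎

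Given a homogeneous instance $G$, choose a *base point* $\ell^0\in G$ and put $d:=v^0-\ell^0$. Our model is

$$H:\quad\min\ \alpha t\quad\text{s.t.}\quad v-td\in G,\quad\langle d,v\rangle=\alpha+t\,q(d),\quad v\in K. \tag{10}$$

From now on $S_\varepsilon$ and (5) refer to $H$. Three cases are of particular interest.

**The HSD model.** If $G=L$, then $H$ is (4) for every base point. To see this, substitute $v=\ell+tv^0$ with $\ell\in L$ and use $\langle\ell^0,\ell\rangle=0$.

**The Andersen–Ye model.** Suppose that $\ell^0$ has the same $(x,\tau)$ part as $v^0$. Then $d=(0;a)$, where $a$ is the initial residual, and the normalization reads $a^T(x,\tau)=\alpha$. This is the model of [1], scaled as its trajectories are, so that the residual and the gap shrink by the same factor $t$.

**The model with base point zero.** The choice $\ell^0=0$ is always available. It gives (4) with $G$ in place of $L$.

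Let $\Gamma$ be the set of $v$ that satisfy the first two constraints of (10) for some $t\in\mathbb R$.

**Lemma 2.1** *The set $\Gamma$ is maximal monotone and contains $v^0$. If $v=\ell+td$ and $v'=\ell'+t'd$ satisfy the first two constraints of (10), then $q(v)=\alpha t$ and*

$$\langle v,v'\rangle=q(v)+q(v')+\langle\ell,\ell'\rangle\le q(v)+q(v'). \tag{11}$$

**Proof:** Since $0=q(v^0-d)=\alpha-\langle d,v^0\rangle+q(d)$, the pair $(v^0,1)$ is feasible. Expanding $\langle v-td,v'-t'd\rangle$ and using the normalization gives $\langle\ell,\ell'\rangle=\langle v,v'\rangle-\alpha(t+t')$. Taking the two points equal gives $q(v)=\alpha t$, and (11) follows.

For maximality, write

$$\Gamma=\{\ell+td:\ell\in G,\ \langle d,\ell\rangle+t\,q(d)=\alpha\}.$$

If $q(d)\ne0$, then $\Gamma=J(G)+\alpha d/q(d)$, where $Jv:=v-\langle d,v\rangle d/q(d)$. The map $J$ is an involution that preserves $q$, so $\Gamma$ is maximal monotone.

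Now let $q(d)=0$, so that $\Gamma=\{\ell\in G:\langle d,\ell\rangle=\alpha\}+\mathbb Rd$. For $v=(\xi;\zeta)$ we have $4q(v)=\|\xi+\zeta\|_2^2-\|\xi-\zeta\|_2^2$. Keeping $\xi+\zeta$ fixed and applying an orthogonal map to $\xi-\zeta$ preserves $q$. The two vectors have equal length when $v=d$, so after such a change of coordinates we may assume $d=(0;a)$.

Write $G=\operatorname{gph}\Psi$, and let $\iota_\Pi$ be the indicator function of $\Pi:=\{\xi:a^T\xi=\alpha\}$. Then $\Gamma=\operatorname{gph}(\Psi+\partial\iota_\Pi)$. The cone $\operatorname{dom}\Psi$ meets $\Pi$ because $\langle d,\ell^0\rangle=\alpha$. By (M3) its relative interior contains a point with $a^T\xi>0$, and by scaling it contains a point of $\Pi$. Now apply (M4). ∎

Suppose that $G$ represents $F$. A feasible point with $t=0$ lies in $G\cap K$. If $\tau>0$, then $(x,z)/\tau$ solves $CP$. If $\kappa>0$, then $\tau=0$ and $x^Tz'+z^Tx'\le-\kappa$ on $\operatorname{gph}F$, which strongly separates $\operatorname{gph}F$ from $C\times C^*$.

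## 3 Behavior of the Homogeneous Models

The following proposition takes the place of the line segment used in [5]. We prove it after the main theorem.

**Proposition 3.1** *For every nonzero $u\in K$ and every $\varepsilon>0$, there are $\hat v\in\Gamma$ and $\rho>0$ such that*

$$q(\hat v)=\varepsilon,\qquad\hat v-\rho u\in K,\qquad q(\hat v-\rho u)=0.$$

*In particular, $\hat v\in S_\varepsilon$ and*

$$\langle u,\hat v\rangle=\varepsilon/\rho+\rho\,q(u). \tag{12}$$

**Theorem 3.1** *Let $C$ be regular. Let $G$ be any homogeneous instance, with any base point, and let $\varepsilon\ge0$. Then $S_\varepsilon$ is nonempty and compact, and the following hold.*

*(i) For every nonzero $u\in K$,*

$$\varepsilon+q(u)\,r_\varepsilon(u)^2\ \le\ R_\varepsilon(u)\,r_\varepsilon(u)\ \le\ 2\varepsilon.$$

*(ii) In the norms of the starting point,*

$$R_\varepsilon(v^0)\le\alpha+\varepsilon,\qquad r_\varepsilon(v^0)\ge\min\{1,\varepsilon/\alpha\}.$$

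*(iii) If $G=L$ or $\ell^0=0$, both inequalities in (ii) are equalities.*

**Proof:** By Lemma 2.1, $S_\varepsilon=\{v\in\Gamma\cap K:q(v)\le\varepsilon\}$. This set is closed, and (11) gives $\langle v^0,v\rangle\le\alpha+\varepsilon$ on it. Hence it is compact, and the first inequality in (ii) holds. For $\varepsilon>0$ it is nonempty by Proposition 3.1, and therefore so is $S_0=\bigcap_{\varepsilon>0}S_\varepsilon$.

To prove (i), abbreviate $R=R_\varepsilon(u)$ and $r=r_\varepsilon(u)$. Choose $v,v'\in S_\varepsilon$ with $\langle u,v\rangle=R$ and $v'-ru\in K$. Then

$$Rr\le\langle v',v\rangle\le2\varepsilon,\qquad r^2q(u)\le q(v')\le\varepsilon.$$

These estimates prove (i) when $\varepsilon=0$. For $\varepsilon>0$, take $\hat v$ and $\rho$ from Proposition 3.1. Then $0<\rho\le r$, so $\rho r\,q(u)\le\varepsilon$. By (12),

$$R\ \ge\ \frac\varepsilon\rho+\rho q(u)\ =\ \frac\varepsilon r+rq(u)+(r-\rho)\Big(\frac{\varepsilon}{\rho r}-q(u)\Big)\ \ge\ \frac\varepsilon r+rq(u).$$

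This completes (i).

Now take $u=v^0$. Combining (i) with $R\le\alpha+\varepsilon$ gives $(\alpha r-\varepsilon)(r-1)\le0$. Thus $r\ge\min\{1,\varepsilon/\alpha\}$, which completes (ii).

Under either hypothesis of (iii), $\langle\ell^0,\ell\rangle=0$ for all $\ell\in G$. So (11) gives $\langle v^0,v\rangle=\alpha+q(v)$ on $\Gamma$. Some point of $S_\varepsilon$ has $q(v)=\varepsilon$, and hence $R=\alpha+\varepsilon$. Moreover, for $v\in S_\varepsilon$ and real $s$,

$$q(v-sv^0)=(1-s)\,(q(v)-\alpha s).$$

This vanishes at $s=\min\{1,q(v)/\alpha\}$, so for that $s$ we have $v-sv^0\notin\operatorname{int}K$. Consequently $v-s'v^0\notin K$ for all $s'>s$. Therefore $r\le\min\{1,\varepsilon/\alpha\}$. ∎

**Remark 3.1** The case $G=L$ of (iii) contains (6). The two upper bounds come from the usual monotonicity estimate, which also bounds the trajectories in [1]. The lower bounds are the part that requires Proposition 3.1.

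The next theorem shows that the inequalities cannot be tightened and that monotonicity cannot be dropped. Its proof is in Appendix A. We write $e$ for a vector of ones.

**Theorem 3.2**

*(a) Take the HSD model with $C=\mathbb R_+$, $A=1$, $b=c=0$ and $v^0=(e;e)$. For all positive $\varepsilon,\omega,R,r$ with $\varepsilon+\omega r^2\le Rr\le2\varepsilon$, some $u\in\operatorname{int}K$ has $q(u)=\omega$, $R_\varepsilon(u)=R$ and $r_\varepsilon(u)=r$.*

*(b) Take $C=\mathbb R^4_+$, $v^0=(e;e)$ and $0<\varepsilon<\alpha=5$. Suppose that $R,r>0$ satisfy*

$$\varepsilon+\alpha r^2<Rr\le2\varepsilon,\qquad R\le\alpha+\varepsilon.$$

*Then some maximal monotone $F$ has an Andersen–Ye model with $R_\varepsilon(v^0)=R$ and $r_\varepsilon(v^0)=r$.*

*(c) Let $f:\operatorname{int}C\to\mathbb R^n$ fail to be monotone. Form (10) from the nonnegative multiples of the points $h(x,f(x))$, using the Andersen–Ye base point. For every $t>0$ there is a starting point for which some feasible $(v,t)$ has $\langle v^0,v\rangle>\alpha+\alpha t$.*

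In the setting of (b), the inequalities of Theorem 3.1 thus describe exactly the closure of the set of attainable pairs $(R,r)$. Freund's pair (6) is the corner with the largest size and the smallest depth.

It remains to prove Proposition 3.1. We need a version of the classical existence argument for strictly feasible monotone problems; compare [7, 9].

**Proposition 3.2** *Let $\tilde C$ be a regular cone. Let $T$ be maximal monotone, with $\zeta^0\in T(\xi^0)$ for some $\xi^0\in\operatorname{int}\tilde C$ and $\zeta^0\in\operatorname{int}\tilde C^*$. Let $g$ be closed, proper and convex, with $\operatorname{int}\tilde C\subset\operatorname{dom}g\subset\tilde C$. Suppose there is a constant $\varepsilon$ such that $\zeta'\in-\partial g(\xi)$ implies $\zeta'\in\tilde C^*$ and $\xi^T\zeta'\le\varepsilon$. Then $T+\partial g$ has a zero.*

**Proof:** By (M3), $\operatorname{ri}\operatorname{dom}T$ meets $\operatorname{int}\tilde C$, so $T+\partial g$ is maximal monotone by (M4). By (M2), for each $\mu>0$ there are $\xi$, $\zeta\in T(\xi)$ and $\zeta'\in-\partial g(\xi)$ with $\zeta-\zeta'=-\mu(\xi-\xi^0)$. Then

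$$0\ge(\xi-\xi^0)^T(\zeta-\zeta')\ge(\xi-\xi^0)^T\zeta^0-\varepsilon.$$

Since $\xi\in\tilde C$ and $\zeta^0\in\operatorname{int}\tilde C^*$, this bounds $\xi$ independently of $\mu$. The graph of $T+\partial g$ is closed, so any limit point of $\xi$ as $\mu\downarrow0$ is a zero. ∎

**Proof of Proposition 3.1:** We make the unknown shift $\rho$ a variable of a larger monotone problem. Equip $V\times\mathbb R^2$ with the form $\tilde q(v,\rho,s):=q(v)+\rho s$, and define the linear bijection

$$\Phi(v,\rho,s):=\big(v-\rho u,\ \ \rho,\ \ s+\langle u,v\rangle-\rho q(u)\big).$$

Expansion shows that $\tilde q\circ\Phi=\tilde q$. The product $\Gamma\times(\mathbb R\times\{0\})$ is maximal monotone by Lemma 2.1. Its image under $\Phi$ is therefore the graph of a maximal monotone operator $T$, taking the coordinates $(x,\tau,\rho)$ to $(z,\kappa,s)$.

Let $\tilde C:=C\times\mathbb R_+^2$. Since $\langle u,v^0\rangle>0$, for small $\rho>0$ the point $\Phi(v^0,\rho,0)$ of this graph lies in $\operatorname{int}\tilde C\times\operatorname{int}\tilde C^*$.

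Let $g(x,\tau,\rho):=-\varepsilon\ln\rho$ when $x\in C$, $\tau\ge0$ and $\rho>0$, and let $g:=+\infty$ elsewhere. On its domain,

$$-\partial g(x,\tau,\rho)=\{(z,\kappa,\varepsilon/\rho):z\in C^*,\ \kappa\ge0,\ x^Tz+\tau\kappa=0\}.$$

Proposition 3.2 applies. It yields $\hat v\in\Gamma$ and $\rho>0$ such that $(p,\rho,s):=\Phi(\hat v,\rho,0)$ satisfies $p\in K$, $q(p)=0$ and $\rho s=\varepsilon$. Here $p=\hat v-\rho u$, and $q(\hat v)=q(p)+\rho s=\varepsilon$. Expanding $q(\hat v-\rho u)=0$ gives (12). ∎

## 4 Stopping-Rule Theory for Feasible and Infeasible Instances

Fix $\gamma\in(0,1]$. Call a feasible pair $(v,t)$ *centered* if

$$t>0\quad\text{and}\quad\tau\kappa\ge\gamma\,q(v).$$

On the central path of a logarithmically homogeneous barrier for $C$ with parameter $\vartheta$, this holds with $\gamma=1/(\vartheta+1)$. We study two tests, with tolerances $\sigma,\eta>0$:

$$\text{(O)}\quad t\tau^0/\tau\le\sigma,\qquad\qquad\text{(I)}\quad\tau/\kappa\le\eta.$$

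For $P/D$, test (O) says that the primal and dual residuals of the trial solution have shrunk by the factor $\sigma$. The rule analyzed in [5] is (O) with $\sigma=r_{\max}/\mathrm{QUANT}$ [5, (25)]. By [5, (23)], QUANT lies between the sum of its first two terms, which is constant, and that sum plus $(c^Tx^0-b^Ty^0+\kappa^0)^+/\tau^0$.

Test (I) detects infeasibility. At a centered point with $t\le1$ we have $\tau^0\kappa\le2\alpha$, so $t\le2\tau/(\gamma\tau^0)$. For $P/D$, the quantities $Ax$, $A^Ty+z$ and $b^Ty-c^Tx-\kappa$ are then $O(\tau)$. So (I) makes $(x,y,z)/\kappa$ a Farkas certificate up to an error $O(\eta)$.

The next lemma holds for every base point.

**Lemma 4.1** *For each $\varepsilon>0$, some feasible $\hat v$ has $\hat x^T\hat z=0$ and $\hat\tau\hat\kappa=\varepsilon$. The values $\hat\tau=\hat\tau_\varepsilon$ and $\hat\kappa=\hat\kappa_\varepsilon$ are unique, and both are nondecreasing in $\varepsilon$. Every centered point with $q(v)=\varepsilon$ satisfies*

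$$\gamma/2\le\tau/\hat\tau_\varepsilon\le2,\qquad\gamma/2\le\kappa/\hat\kappa_\varepsilon\le2.$$

**Proof:** Existence is Proposition 3.1 with $u=e_\kappa$. For any feasible $v$, (11) gives $\tau\hat\kappa+\kappa\hat\tau\le\varepsilon+q(v)$. Thus the ratios $p_1:=\tau/\hat\tau$ and $p_2:=\kappa/\hat\kappa$ satisfy

$$p_1+p_2\le1+q(v)/\varepsilon. \tag{13}$$

If $x^Tz=0$ and $\tau\kappa=\varepsilon'\le\varepsilon$, then $p_1p_2=\varepsilon'/\varepsilon\le1$, and (13) reads $(1-p_1)(1-p_2)\ge0$. Hence $p_1,p_2\le1$, with equality when $\varepsilon'=\varepsilon$. For a centered point with $q(v)=\varepsilon$, we have $p_1+p_2\le2$ and $p_1p_2\ge\gamma$, which gives the stated bounds. ∎

For the rest of this section, **$G$ represents $F$ and $\ell^0=0$**. This includes the HSD model when $b\in\operatorname{Im}A$. For $\lambda>0$ consider the relaxed problem

$$CP_\lambda:\quad(x-\lambda x^0,\ z-\lambda z^0)\in\operatorname{gph}F,\quad x\in C,\quad z\in C^*,\quad x^Tz=0.$$

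For $P/D$, its solutions are the complementary optimal pairs for the data $(A,\ b+\lambda Ax^0,\ c+\lambda z^0)$. This regularization is studied for semidefinite programs in [15]. Define

$$\delta:=\inf\{\lambda>0:\ \operatorname{gph}F+\lambda(x^0,z^0)\text{ meets }C\times C^*\}.$$

This is the distance from $\operatorname{gph}F$ to $C\times C^*$ in the norm $\min\{s:s(x^0,z^0)\pm(x,z)\in C\times C^*\}$. We call the instance *strongly infeasible* if $\delta>0$.

For $\lambda>\delta$, the problem $CP_\lambda$ is strictly feasible. It is then solvable, by Proposition 3.2 with $g=\iota_C$. Choose any solution, and let

$$N_\lambda:=(z^0)^Tx+(x^0)^Tz$$

be its size. Let $N_0$ be the *smallest* size of a solution of $CP$, with $N_0=\infty$ if there is none.

**Lemma 4.2**

*(a) If $\lambda>\delta$ and $M:=N_\lambda+\kappa^0-\lambda(x^0)^Tz^0>0$, then*

$$\hat\tau_\varepsilon=\frac\alpha M,\qquad\hat\kappa_\varepsilon=\frac{\alpha\lambda}{1+\tau^0\lambda}\qquad\text{at}\quad\varepsilon=\frac{\alpha^2\lambda}{M(1+\tau^0\lambda)}.$$

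*(b) As $\varepsilon\downarrow0$, $\hat\kappa_\varepsilon\to\kappa^*:=\alpha\delta/(1+\tau^0\delta)$. Some point of $S_0$ has $\kappa=\kappa^*$.*

*(c) As $\varepsilon\downarrow0$, $\hat\tau_\varepsilon\to\alpha/(N_0+\kappa^0)$. If $\delta=0$, then $N_\lambda\to N_0$ as $\lambda\downarrow0$.*

**Proof:** (a) Let $(x,z)$ be the chosen solution, and put

$$w:=h(x-\lambda x^0,z-\lambda z^0)+\lambda v^0=(x,\ 1+\tau^0\lambda;\ z,\ \lambda M)\in K.$$

Set $\mu:=\alpha/(M(1+\tau^0\lambda))$, $v:=\mu w$ and $t:=\mu\lambda$. Then $v-tv^0\in G$ and $q(v)=\alpha t$. Expanding $q(v-tv^0)=0$ gives $\langle v^0,v\rangle=\alpha(1+t)$. So $v$ is feasible, and the uniqueness in Lemma 4.1 proves (a).

(b) We first show that $\hat\kappa_\varepsilon\ge\kappa^*$. This is clear if $\hat\kappa\ge\alpha/\tau^0$. Otherwise, with $t=\hat\tau\hat\kappa/\alpha$, we have $\hat\tau-t\tau^0>0$. Dividing $\hat v-tv^0\in G$ by this number shows that $CP_\lambda$ is solvable for $\lambda=t/(\hat\tau-t\tau^0)$. Hence $\lambda\ge\delta$ and $\hat\kappa=\alpha\lambda/(1+\tau^0\lambda)\ge\kappa^*$.

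Next, let $v^*\in S_0$ be a limit point of $\hat v$ as $\varepsilon\downarrow0$. Its last coordinate is $k:=\lim\hat\kappa_\varepsilon$. To prove $k\le\kappa^*$ we may assume $k>0$, so that the $\tau$ coordinate of $v^*$ is zero. For $\lambda>\delta$, form $w$ as in (a), now allowing $M$ to have either sign. Since $v^*\in G\cap K$ and $\langle v^0,v^*\rangle=\alpha$,

$$k(1+\tau^0\lambda)\le\langle v^*,w\rangle\le\lambda\alpha.$$

Now let $\lambda\downarrow\delta$.

(c) The points of $S_0$ with $\tau>0$ are exactly the points $\alpha h(x,z)/(N+\kappa^0)$, where $(x,z)$ solves $CP$ and has size $N$. Thus $\max_{S_0}\tau=\alpha/(N_0+\kappa^0)$. By (13), $\hat\tau_\varepsilon$ is at least this maximum. Since $v^*\in S_0$, its limit equals the maximum.

If $\delta=0$ and $\lambda\downarrow0$, then eventually $M\ge\kappa^0/2$ in (a). Hence $\varepsilon\to0$ there, and $M\to N_0+\kappa^0$. ∎

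**Theorem 4.1** *Suppose that Assumption A holds, $G$ represents $F$, and $\ell^0=0$. Let $(v,t)$ be centered.*

*(i) Put $\lambda_1:=\gamma\sigma/(2\tau^0)$ and $\lambda_2:=4\sigma/\tau^0$. Assume $\sigma<1/4$, $2\lambda_2(x^0)^Tz^0\le\kappa^0$ and $\delta<\lambda_1$. Then*

$$\text{(O) holds if}\quad t\le\frac{\gamma\,\alpha\sigma}{4\tau^0(N_{\lambda_1}+\kappa^0)},\qquad\text{and fails if}\quad t\ge\frac{8\,\alpha\sigma}{\tau^0(N_{\lambda_2}+\kappa^0)}.$$

*(ii) Assume $\delta>0$, and put $Y:=\alpha\eta/(\tau^0+1/\delta)^2$. Then (I) holds if $t\le\gamma Y$. There is an $\eta_0>0$, depending on $G$, $C$, $v^0$ and $\gamma$, such that for $\eta\le\eta_0$ test (I) fails if $5Y/\gamma\le t\le1$. Also, (O) fails whenever $\sigma<\tau^0\delta/(1+\tau^0\delta)$.*

**Proof:** Write $\varepsilon=\alpha t$.

(i) Let $M_i$ and $\varepsilon_i$ be the values in Lemma 4.2(a) for $\lambda_i$. The assumptions give $\tfrac12(N_{\lambda_i}+\kappa^0)\le M_i\le N_{\lambda_i}+\kappa^0$ and $\tau^0\lambda_i<1$. So the first condition on $t$ implies $\varepsilon\le\varepsilon_1$, and the second implies $\varepsilon\ge\varepsilon_2$. Apply Lemma 4.1 to the identity

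$$\frac{t\tau^0}{\tau}=\frac{\tau^0\hat\kappa_\varepsilon}{\alpha}\cdot\frac{\hat\tau_\varepsilon}{\tau}.$$

For $\varepsilon\le\varepsilon_1$, the right side is at most $\tau^0\lambda_1\cdot2/\gamma=\sigma$. For $\varepsilon\ge\varepsilon_2$, it is at least $2\sigma/(1+4\sigma)>\sigma$.

(ii) Pairing $v$ with the point in Lemma 4.2(b) gives $\tau\kappa^*\le\varepsilon$, by (11). This proves the assertion about (O). Together with Lemma 4.1 it also gives

$$\frac{\gamma\varepsilon}{4\hat\kappa_\varepsilon^2}\ \le\ \frac{\tau\kappa}{\kappa^2}\ =\ \frac\tau\kappa\ =\ \frac{\tau^2}{\tau\kappa}\ \le\ \frac{\varepsilon}{\gamma(\kappa^*)^2}.$$

Since $\alpha Y=\eta(\kappa^*)^2$, the upper bound shows that (I) holds for $t\le\gamma Y$.

Choose $\varepsilon_0\in(0,\alpha]$ with $4\hat\kappa_{\varepsilon_0}^2<5(\kappa^*)^2$, and put $\eta_0:=\gamma\varepsilon_0/(5\hat\kappa_\alpha^2)$. For $\varepsilon_0\le\varepsilon\le\alpha$, the lower bound exceeds $\eta_0$. For $\varepsilon\le\varepsilon_0$, it exceeds $\gamma\varepsilon/(5(\kappa^*)^2)$, which is at least $\eta$ when $t\ge5Y/\gamma$. ∎

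**Corollary 4.1** *In the setting of Theorem 4.1, suppose that a method generates centered iterates with $t_k=\beta^k$, where $0<\beta<1$ and $k\ge0$. If $CP$ is solvable and $\sigma$ is small enough, the first index $T$ satisfying (O) obeys*

$$T\,|\ln\beta|=\ln(N_0+\kappa^0)+\ln(\tau^0/\alpha)+\ln(1/\sigma)+E.$$

*If $\delta>0$ and $\eta$ is small enough, the first index $T$ satisfying (I) obeys*

$$T\,|\ln\beta|=2\ln(\tau^0+1/\delta)+\ln(1/\alpha)+\ln(1/\eta)+E.$$

*In both cases $|E|\le\ln(9/(\gamma\beta))$.*

**Proof:** In the first case put $X:=\alpha\sigma/(\tau^0(N_0+\kappa^0))$. For small $\sigma$, Theorem 4.1(i) and Lemma 4.2(c), applied at the indices $T-1$ and $T$, give $\beta\gamma X/5<\beta^T<9X$. In the second case Theorem 4.1(ii) similarly gives $\beta\gamma Y<\beta^T<5Y/\gamma$. Take logarithms. ∎

**Remark 4.1 Solvable instances.** The first formula is a rigorous form of the approximation [5, (30)], with the smallest solution in place of the largest $\varepsilon$-optimal ones. It needs no presumption that the level sets of $P$ and $D$ are small. The upper estimates for $T$ reflect the classical lower bounds on $\tau$ and $\kappa$ in [17]. Lemmas 4.1 and 4.2 supply the matching lower estimates.

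**Remark 4.2 Instances without a solution.** For test (I) and strong infeasibility, the second formula answers the question in [5, Section 5]. The governing measure is $\delta$, a distance in the dual-type norm generated by $(x^0,z^0)$. If $\delta=0$ and $CP$ has no solution, Theorem 4.1(i) still applies, with $N_\lambda\to\infty$. In particular, a weakly infeasible instance eventually passes (O).

## 5 Conclusions and Open Questions

Instance-independent control of the size and depth of the level sets requires neither linearity nor convexity of the homogeneous model. Maximal monotonicity suffices, and conic linear programs attain the worst case. The construction behind this result also determines $\tau$ and $\kappa$ at centered iterates, up to factors that depend only on $\gamma$.

Two questions remain. Theorem 3.2(b) uses general maximal monotone operators, and we do not know which pairs $(R,r)$ are attained by convex quadratic programs. We also have no analogue of Theorem 4.1(ii) for weakly infeasible instances.

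## Appendix A: On the Sharpness of Theorem 3.1

**Proof of Theorem 3.2(a).** Here $\alpha=2$, and

$$S_\varepsilon=\{v\ge0:x=\kappa\le\varepsilon/2,\ z+\tau=2\}.$$

For $u=(u_x,u_\tau;u_z,u_\kappa)>0$, put $p:=\max\{u_x,u_\kappa\}$ and $s:=u_z+u_\tau$. Then

$$R_\varepsilon(u)=2p+s\varepsilon/2,\qquad r_\varepsilon(u)=\min\{\varepsilon/(2p),\ 2/s\}.$$

Choose $p=\varepsilon/(2r)$ and $s=2(Rr-\varepsilon)/(\varepsilon r)$. Since $Rr\le2\varepsilon$, the two measures equal $R$ and $r$. With $p$ and $s$ fixed, $q(u)=u_xu_z+u_\tau u_\kappa$ takes every value in $(0,ps]$. Finally, $ps=(Rr-\varepsilon)/r^2\ge\omega$. ∎

**Proof of Theorem 3.2(b).** Put $\lambda:=\varepsilon/(5r)$ and $m:=R/5-r-\lambda$. The hypotheses give $m>0$, $r<\lambda$ and $(5r-\varepsilon)(r-1)<0$. Hence $r>\varepsilon/5$, and $\lambda+m=R/5-r<1$. Also $R>\varepsilon/r+5r>2\sqrt\varepsilon$.

Let $e_1,\dots,e_5$ be the unit vectors, with the fifth coordinate corresponding to $\tau$ and $\kappa$. Besides $v^0=(e;e)$, consider the following points of $K$:

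$$\begin{aligned}
v^1&=(\sqrt\varepsilon\,e_1+(R-2\sqrt\varepsilon)e_5;\ \sqrt\varepsilon\,e_1),&\qquad v^2&=(re+5(\lambda-r)e_2;\ re),\\
v^3&=(\lambda e+5me_3;\ \lambda e),&v^4&=(5\lambda e_5;\ 0).
\end{aligned}$$

Their gaps are $\varepsilon$, $\varepsilon$, $\lambda R-\varepsilon$ and $0$, respectively. Let $\xi^i$ denote the first half of $v^i$.

We check that these five points form a monotone set. For $i\ne1$ we have $v^i=(\xi^i;s_ie)$ with a scalar $s_i$. In the order $i=4,2,3,0$, the pairs $(s_i,\ e^T\xi^i/5)$ are

$$(0,\lambda),\quad(r,\lambda),\quad(\lambda,\lambda+m),\quad(1,1).$$

Both entries are nondecreasing, so $q(v^i-v^j)\ge0$ for $i,j\ne1$. Further, $\langle v^1,v^i\rangle=s_iR$ for $i\ne1$. In the same order, $q(v^1-v^i)$ therefore equals $\varepsilon$, $2\varepsilon-Rr$, $0$ and $5+\varepsilon-R$. All four are nonnegative.

The vectors $\xi^0,\dots,\xi^4$ form a basis, so some $a$ satisfies $a^T\xi^i=5$ for all $i$. Put $d:=(0;a)$ and $\ell^i:=v^i-q(v^i)d/5$. Then

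$$q(\ell^i)=0,\qquad\langle\ell^i,\ell^j\rangle=-q(v^i-v^j)\le0.$$

Each $\ell^i$ has a positive $\tau$ coordinate. By (9), the $\ell^i$ are positive multiples of the images under $h$ of the points of a monotone set. Extend that set to a maximal monotone $F$. Then $\ell^0\in G_F$ is an Andersen–Ye base point, and every $v^i$ is feasible for the resulting model.

The points $v^1$ and $v^2$ give $R_\varepsilon(v^0)\ge R$ and $r_\varepsilon(v^0)\ge r$. Conversely, let $v\in S_\varepsilon$ and $v-\rho v^0\in K$. By (11),

$$\lambda\langle v^0,v\rangle\le\langle v^3,v\rangle\le\lambda R,\qquad5\lambda\rho\le\langle v^4,v\rangle\le\varepsilon=5\lambda r.$$

These are the reverse inequalities. ∎

**Proof of Theorem 3.2(c).** By (9), there are $x^0,x'\in\operatorname{int}C$ such that $\ell^0:=h(x^0,f(x^0))$ and $\ell':=h(x',f(x'))$ satisfy $\langle\ell^0,\ell'\rangle>0$. Fix $a\in\operatorname{int}(C^*\times\mathbb R_+)$ and put

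$$\ell:=\frac{a^T(x^0,1)}{a^T(x',1)}\,\ell',\qquad d:=\mu(0;a),\qquad v^0:=\ell^0+d,\qquad v:=\ell+td.$$

For large $\mu$, both $v^0$ and $v$ lie in $\operatorname{int}K$. Also $\langle d,v\rangle=\mu a^T(x^0,1)=\alpha$, so $(v,t)$ is feasible. The equality in (11) does not use monotonicity. It gives $\langle v^0,v\rangle=\alpha+\alpha t+\langle\ell^0,\ell\rangle>\alpha+\alpha t$. ∎

## Appendix B: On Free Variables

Quadratic cone programs with free variables lead to a monotone affine map $F(x,y)=Q(x,y)+f$ and a cone $C\times\mathbb R^k$ [11]. The slack is $(z,w)$, and feasibility requires $w=0$. We show that Theorem 3.1(i) and (ii) remain valid for the variables $(x,\tau;z,\kappa)$ of the Andersen–Ye model, when $C$ is regular.

Form $G_F$ and $\Gamma$ in the larger space, starting from $v^0$, any $y^0$, and $w^0=0$. Lemma 2.1 applies, because it requires of the starting point only that $\alpha>0$. Let $\Gamma'\subset V$ be obtained from $\Gamma$ by imposing $w=0$ and discarding $y$. The proofs of Proposition 3.1 and of Theorem 3.1(i) and (ii) use only that $\Gamma$ is maximal monotone and contains $v^0$. So it suffices to show that $\Gamma'$ is maximal monotone.

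We use [13, Theorem 12.43]: if $T$ is maximal monotone and the range of a linear map $B$ meets $\operatorname{ri}\operatorname{dom}T$, then $B^TTB$ is maximal monotone. Let $T$ be the inverse of the operator with graph $\Gamma$, and let $B(z,\kappa):=(z,0,\kappa)$. Linear maps commute with relative interiors of convex sets. So by (M3), the hypothesis says that $0$ lies in the relative interior of the set of values of $w$ on $\Gamma$.

On $G_F$ we have $(z,w)=Q(x,y)+f\tau$, including at $\tau=0$ [11, Lemma 4.4]. On $\Gamma$, therefore, $w$ is a linear function of $(x,y,\tau,t)$. These variables range over a subset of the hyperplane $a^T(x,y,\tau)=\alpha$ that contains all its points with $\tau>0$. This includes a relative neighborhood of the starting values, where $w=0$. The hypothesis follows. ∎
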